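# Limits of Multiple Output Screening With Simultaneous Orthogonal Matching Pursuit: A Banach–Mazur Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous Orthogonal Matching Pursuit (S-OMP) screens variables in multi-task regression by ranking each candidate by a norm of its $T$ per-output statistics. Kolar and Xing (2010) proved sure screening for the Euclidean norm, with a bound on the number of steps that is at least quadratic in the number $s$ of relevant variables. We determine the worst-case number of steps for every norm.

If the tasks share a covariance matrix with eigenvalues at least $\phi$, this number is of order $s\,d_s^2/\phi$. Here $d_s$ is the largest Banach–Mazur distance from a subspace of dimension at most $s$ to Euclidean space. A linear bound uniform in $T$ therefore holds only for norms equivalent to a Euclidean one. The original $\ell_1$ rule of Tropp, Gilbert and Strauss needs order $s\min(s,T)$ steps, even when the condition number is arbitrarily close to one. With task-specific covariances and many tasks, the $\ell_q$ rule needs order $s^{\max(2/q,\,q/2)}$ steps. We also show that the $\ell_1$ rule needs order $s^2$ samples to screen at all, and that the $\ell_1/\ell_\infty$ penalty can be forced to select order $s^2$ variables.

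## 1 Introduction

In an association study, many traits are regressed on a very large number of genetic markers, of which few are relevant. A screening procedure should reduce the markers to a short list that contains all the relevant ones. Formally, we observe

$$y_t=X_t\beta_t+\epsilon_t,\qquad t\in[T],\tag{1}$$

with $X_t\in\mathbb R^{n\times p}$, and the matrix $B=[\beta_1,\dots,\beta_T]$ has $s$ non-zero rows.

Kolar and Xing (2010) build the list greedily. Each step adds the variable that most reduces the residual sum of squares (RSS), summed over the outputs. Their assumptions on the Gaussian design involve only the eigenvalues of its covariance. They prove that order $n^{2\delta_s+2\delta_{\min}}$ steps suffice, where $s\lesssim n^{\delta_s}$ and $n^{-\delta_{\min}}$ measures the weakest signal. Their conditions require $n\gg s^6\log p$.

They call the procedure S-OMP, after Tropp et al. (2006), but the two algorithms pool the outputs differently. The RSS rule uses the $\ell_2$ norm of the per-output statistics, while Tropp et al. use the $\ell_1$ norm. There are also reasons to try other norms. Kolar and Xing observe that summing over all outputs can hurt when a variable affects few of them, which suggests a norm closer to $\ell_\infty$ (see also Kolar et al., 2011).

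This raises two questions: i) how far can the screening guarantee be improved if the norm may be chosen freely; and ii) for which norms does the improvement hold? We answer both with matching upper and lower bounds.

### 1.1 Related Work

Sure screening was introduced by Fan and Lv (2008) and proved for single-output forward regression by Wang (2009). Simultaneous greedy rules go back to Cotter et al. (2005), Tropp et al. (2006) and Leviatan and Temlyakov (2006). The last paper gives upper bounds on approximation rates that depend on the number of outputs.

For exact recovery in $s$ steps, the classical worst-case theory does not distinguish the norms. The same exact recovery condition is sufficient for every $\ell_q$ rule (Chen and Huo, 2006), and it is also necessary (Davies and Eldar, 2012). Determe et al. (2016) give sharp restricted isometry conditions, and Heckel and Bölcskei (2012) treat task-specific designs.

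For a single output, Zhang (2011) proved that $O(s)$ steps suffice under eigenvalue conditions; see also Wang and Shim (2016) and Cohen et al. (2017). Examples that force a linear dependence on the condition number are discussed by Axiotis and Sviridenko (2021). Our upper bound for the Euclidean norm belongs to this line of work, and our subject is what happens for the other norms. We know of no earlier lower bound that separates them.

For convex penalties, Lounici et al. (2009) bound the size of the $\ell_1/\ell_2$ solution by $O(s)$. Negahban and Wainwright (2011) show that, with two tasks, the $\ell_1/\ell_\infty$ penalty can lose a constant factor to the Lasso.

Our proofs reduce screening to a domination inequality between two families of vectors. Lindenstrauss and Pełczyński (1968) and Kwapień (1972) used such inequalities to characterize Hilbert spaces. The construction uses a decomposition of Ader (1938), as extended by Grundbacher and Kobos (2024), together with the sparsification theorem of Batson et al. (2012) and a random rearrangement in the spirit of Garsia (1964).

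Our contributions are: i) the worst-case number of steps for every norm, with common and with task-specific covariances; ii) a quadratic lower bound on the sample size of the $\ell_1$ rule, which is sharp up to logarithms; and iii) a quadratic lower bound for the $\ell_1/\ell_\infty$ penalty.

Section 2 defines the procedures, Section 3 states the main results, and Section 4 gives an explicit example. Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The model and notation

We work with model (1). Let $B_j$ be the $j$-th row of $B$ and let $S=\{j:B_j\ne0\}$ be the set of relevant variables. Irrelevant variables in our constructions are called *decoys*. For $M\subseteq[p]$, let $H^\perp_{t,M}$ project onto the orthogonal complement of the columns $X_{t,j}$, $j\in M$.

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The letters $c,C$ denote positive constants, whose dependence on other quantities is shown by subscripts.

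Let $E=(\mathbb R^T,\|\cdot\|)$ be a normed space. We assume that the norm is *absolute*, meaning that it depends only on the absolute values of the coordinates. It is then non-decreasing in each of them.

For a subspace $F$, let $d(F)$ be the least $d$ for which some Euclidean norm $|\cdot|_F$ satisfies

$$|x|_F\le\|x\|\le d\,|x|_F\qquad(x\in F).\tag{2}$$

This is the Banach–Mazur distance from $F$ to Euclidean space. Put $d_s=\max\{d(F):\dim F\le s\}$.

### 2.2 Simultaneous Orthogonal Matching Pursuit

For $j\notin M$, define $\hat z_j(M)\in\mathbb R^T$ by

$$\hat z_{j,t}(M)=\frac{X_{t,j}'H^\perp_{t,M}\,y_t}{\sqrt n\,|H^\perp_{t,M}X_{t,j}|}.\tag{3}$$

Adding $j$ to $M$ lowers the RSS of output $t$ by $n\hat z_{j,t}^2$. S-OMP starts from $M^{(0)}=\emptyset$. For $k=1,\dots,n-1$, it forms $M^{(k)}$ by adding a variable with the largest *score* $\|\hat z_j(M^{(k-1)})\|$. The $\ell_2$ norm gives the algorithm of Kolar and Xing.

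**Remark.** The *correlation version* has $|X_{t,j}|$ in place of $|H^\perp_{t,M}X_{t,j}|$. With the $\ell_1$ norm it is the algorithm of Tropp et al. All our results on S-OMP except Theorem 5 are proved for both versions.

### 2.3 Screening time

Let $(x_t,\mathsf y_t)$ be one observation from task $t$. As $n\to\infty$, the statistic (3) converges to

$$z_{j,t}(M)=\frac{g_{j,t}(M)}{\operatorname{Var}(x_{t,j}\mid x_{t,M})^{1/2}},\qquad g_{j,t}(M)=\operatorname{Cov}(x_{t,j},\mathsf y_t\mid x_{t,M}).$$

For the correlation version with unit variances, the limit is $z=g$. The *population algorithm* uses $z$ in place of $\hat z$. Its *screening time* is the first $k$ with $S\subseteq M^{(k)}$.

## 3 Theory

### 3.1 Assumptions

**A1:** The noise vectors are $N(0,\sigma^2I)$ with $\sigma\ge0$, independent of each other and of the designs.

**A2:** The rows of $X_t$ are IID $N(0,\Sigma_t)$. Each $\Sigma_t$ has unit diagonal and eigenvalues in $[\phi,\bar\phi]$, where $0<\phi\le1-\delta$ and $\bar\phi\ge1+\delta$ for a fixed $\delta\in(0,1/2]$.

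These are the noise and design conditions of Kolar and Xing. The constant $\delta$ can be arbitrarily small, and serves only to exclude the case in which every $\Sigma_t$ must be the identity. The designs of different tasks may be equal or independent.

Let $N_{\rm gen}(s)$ be the largest screening time over all $p$, all covariances satisfying A2, all $B$ with at most $s$ non-zero rows, and all ways of breaking ties. Let $N_{\rm com}(s)$ be the same maximum when $\Sigma_1=\dots=\Sigma_T$, as is the case for a shared design.

### 3.2 The number of steps

Our main result concerns a common covariance.

**Theorem 1.** *For every $T$, every $E$ and all $s\ge C_\delta$,*

$$c_\delta\,\frac{s\,d_s^2}{\phi}\ \le\ N_{\rm com}(s)\ \le\ \frac{4\,s\,d_s^2}{\phi}.$$

**Remarks.** The RSS rule has $d_s=1$, so it screens in order $s/\phi$ steps. Since $d_s\ge1$ always, no norm improves on this by more than a constant factor. A sequence of norms on $\mathbb R^T$ screens in $O(s)$ steps, uniformly in $s$ and $T$, if and only if their distances to Euclidean space stay bounded.

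The norm matters for the following reason. The covariance vectors $g_j$ of the irrelevant variables are linear combinations of those of the relevant ones. Condition A2 bounds the matrix of coefficients in Euclidean operator norm. In a non-Euclidean space, such a matrix can still turn a few short vectors into many long ones.

For task-specific covariances, let $\Psi(s,K)$ be the largest $N$ for which there are $b_1,\dots,b_s$ and $v_1,\dots,v_N$ in $\mathbb R^T$ with

$$\|b_j\|\le1\le\|v_k\|,\qquad \sum_{k}v_{k,t}^2\le K\sum_jb_{j,t}^2\quad\text{for every }t.\tag{4}$$

**Theorem 2.** *There is an integer $r$, depending only on $\delta$, such that for every $T$, every $E$ and all $s\ge r$,*

$$\Psi(\lfloor s/r\rfloor,4/\phi)\le N_{\rm gen}(s)\le\Psi(s,4/\phi).$$

**Corollary 3.** *For the $\ell_q$ rule and $s\ge C_\delta$, the screening times have the following orders, up to constants that depend only on $\delta$ and $q$.*

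| Norm | $N_{\rm com}(s)$ | $N_{\rm gen}(s)$ |
|---|---|---|
| $1\le q\le2$ | $(s/\phi)\min(s,T)^{2/q-1}$ | $(s/\phi)\min(s,T)^{2/q-1}$ |
| $2<q<\infty$ | $(s/\phi)\min(s,T)^{1-2/q}$ | $\min\{(s/\phi)^{q/2},\ (s/\phi)T^{1-2/q}\}$ |
| $q=\infty$ | $(s/\phi)\min(s,T)$ | $sT/\phi$ |

In our lower-bound instances, the stated number of decoys enters before the first relevant variable, and the comparisons that force this are strict. Hence the sample algorithm does the same with probability tending to one as $n\to\infty$, for any fixed $\sigma$. More data does not remove the delay.

### 3.3 Screening consistency

The upper bounds extend to finite samples in ultra-high dimension. Let $\Lambda$ be the ratio of the maximum to the minimum of $\|x\|$ over $|x|=1$.

**Theorem 4.** *Assume A1 and A2, and let $m=\Psi(s,64/\phi)$. If all tasks have the same design matrix, one may instead take $m=\lfloor64\,s\,d_s^2/\phi\rfloor$. Suppose that*

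$$n\ge C(m\log p+\log T),\qquad \min_{j\in S}|B_j|^2\ge \frac{C\Lambda^2\sigma^2\,(T+m\log p)}{\phi^2\,n}.$$

*Then $\mathbb P[S\subseteq M^{(m)}]\ge1-2/p$.*

Without noise and with $\phi$ fixed, the RSS rule thus screens from order $s\log p+\log T$ samples. The $\ell_1$ rule screens from order $s^2\log p+\log T$ samples. The next theorem shows that the square cannot be removed, even if the algorithm uses all of its $n-1$ steps.

**Theorem 5.** *For all $p\ge n\ge2$ there is an instance with $\sigma=0$, independent designs, eigenvalues in $[1-\delta,1+\delta]$,*

$$s\le C_\delta\sqrt n\qquad\text{and}\qquad T\le n^{C_\delta}\log p,$$

*on which the $\ell_1$ rule with statistic (3) satisfies $\mathbb P[S\subseteq M^{(n-1)}]\le1/p$.*

On the same instance, Theorem 4 shows that the RSS rule screens in $O(s)$ steps when $n$ is large and $\log p\le c_\delta\sqrt n$.

## 4 An explicit example

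The quadratic behavior can be seen in a small construction with a common covariance. Let $s=T\ge256$ be a power of two with $L=\lfloor\delta^2s/9\rfloor\ge1$. Let $\mathsf H_{ij}=(-1)^{i\cdot j}$ be the $s\times s$ Hadamard matrix, indexed by binary vectors.

The $s$ relevant variables are independent, and output $t$ equals the $t$-th of them plus noise. There are $Ls$ mutually independent decoys, indexed by pairs $(l,i)$. Decoy $(l,i)$ has correlation $\alpha_l\mathsf H_{ij}/s$ with relevant variable $j$, where $\alpha_l\in[2,3]$.

**Proposition 6.** *This covariance has eigenvalues in $[1-\delta,1+\delta]$. The population RSS rule selects exactly $S$ in its first $s$ steps. If $\alpha_1>\dots>\alpha_L$, the population $\ell_1$ rule first selects all $Ls$ decoys.*

The dictionary $\Sigma^{1/2}$ has restricted isometry constant at most $\delta$ at every order. So the $O(s)$ guarantee of Zhang (2011) does not extend to the algorithm of Tropp et al.

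Kolar and Xing also discuss convex programs that penalize each row of coefficients by its $\ell_2$ or $\ell_\infty$ norm. Let $\|\cdot\|_*$ be the dual norm of $E$. The population program is

$$\hat B=\arg\min_{\tilde B}\ \frac12\sum_t(\beta_t-\tilde\beta_t)'\Sigma_t(\beta_t-\tilde\beta_t)+\lambda\sum_j\|\tilde B_j\|_*,\qquad\lambda>0.$$

**Proposition 7.** *Let $\kappa=\bar\phi/\phi$. Under A2, $\hat B$ has at most $\Psi(s,\kappa)$ non-zero rows. This is at most $\kappa s$ for the $\ell_2$ penalty and at most $\kappa s\min(s,T)$ for the $\ell_\infty$ penalty. In the example with all $\alpha_l=2$, every non-zero solution for the $\ell_\infty$ penalty contains all $Ls$ decoys, whatever the value of $\lambda$.*

## 5 Conclusions

The number of steps in the theorem of Kolar and Xing can be lowered to order $s/\phi$, and no choice of norm lowers it further. This improvement depends on their use of the residual sum of squares. With a common covariance, any other norm pays the factor $d_s^2$, and for the original S-OMP a quadratic bound is the best possible when $T\ge s$.

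These are worst-case statements, so another norm may still do better on a particular design or at a low signal level. We have not optimized the dependence on $\delta$ or the signal condition of Theorem 4. Whether Theorem 5 holds for a shared design remains open.

## 6 Appendix

Throughout, put $\eta=\delta/4$ and $a=\phi/(1-\eta)$. Condition A2 gives

$$a\le2\phi,\qquad a(1+\eta)^2\le1,\qquad \frac{1+\eta}{1-\eta}\le\bar\phi.$$

The facts K1–K4 are stated in Section 6.7.

### 6.1 Two lemmas

The first lemma turns a long greedy path into a domination inequality.

**Lemma 8.** *Let $\emptyset=M^{(0)}\subset\dots\subset M^{(N)}$ grow by one variable at a time, with $S\not\subseteq M^{(N-1)}$. Suppose the population score of each added variable is at least $\gamma$ times that of every unselected relevant variable. Suppose also that each $\Sigma_t$ has unit diagonal, and smallest eigenvalue at least $\phi$ on $S\cup M^{(N)}$.*

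*Then (4) has a solution with $K=4/(\gamma^2\phi)$. If the $\Sigma_t$ are equal, this solution also satisfies $\sum_kv_kv_k'\preceq K\sum_jb_jb_j'$.*

*Proof.* Write $g_j^k=g_j(M^{(k-1)})$. For $j\in S$, let $k_j$ be the last $k\le N$ with $j\notin M^{(k-1)}$. Let $R_{k,t}=\operatorname{Var}(x_t'\beta_t\mid x_{t,M^{(k-1)}})$. For the variable added at step $k$, let $c_{k,t}$ be its conditional covariance with output $t$, divided by its conditional standard deviation. Then

$$R_{k,t}\ge\sum_{i=k}^Nc_{i,t}^2,\qquad R_{k,t}\ge\phi\sum_{j:\,k_j\ge k}\beta_{t,j}^2,\qquad R_{k,t}=\sum_{j:\,k_j\ge k}\beta_{t,j}\,g^k_{j,t}.\tag{5}$$

The first relation holds because $R_{k,t}-R_{k+1,t}=c_{k,t}^2$. The second is the eigenvalue bound, and the third is bilinearity of the conditional covariance.

Let $\omega_k=\max_{j:\,k_j\ge k}\|g_j^k\|$, which is positive by (5). Conditional variances are at most one, so $\|c_k\|\ge\gamma\omega_k$ in both versions of the algorithm. Set

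$$\mu_k=\min_{i\le k}\omega_i,\qquad\mu_0=\infty,\qquad w_k=\mu_k^{-2}-\mu_{k-1}^{-2}\ge0,$$

and define

$$v_k=\frac{c_k}{\gamma\mu_k},\qquad b_j=\frac{\mu_{k_j}}2\sum_{k\le k_j}w_k\,g_j^k .$$

Clearly $\|v_k\|\ge1$. If $w_k>0$, then $\omega_k=\mu_k$. Hence, for $k\le k_j$,

$$w_k\|g_j^k\|\le w_k\mu_k\le2(\mu_k^{-1}-\mu_{k-1}^{-1}).$$

The sum over $k\le k_j$ telescopes, which gives $\|b_j\|\le1$.

Fix $t$ and let $\Phi=\sum_{k\le N}w_kR_{k,t}$. Summing the three relations in (5) with weights $w_k$ gives

$$\Phi\ge\gamma^2\sum_kv_{k,t}^2,\qquad\Phi\ge\phi\sum_{j\in S}\Big(\frac{\beta_{t,j}}{\mu_{k_j}}\Big)^2,\qquad\Phi=2\sum_{j\in S}\frac{\beta_{t,j}}{\mu_{k_j}}\,b_{j,t}.$$

By the Cauchy–Schwarz inequality, the last two imply $\Phi\le(4/\phi)\sum_jb_{j,t}^2$. Together with the first, this proves (4).

Now suppose the covariances are equal, and let $\theta\in\mathbb R^T$. Then (5) also holds for the coefficient vector $B\theta$, with $\theta'c_k$ and $\theta'g_j^k$ in place of the $t$-th coordinates. The same weights give $\sum_k(\theta'v_k)^2\le K\sum_j(\theta'b_j)^2$. ∎

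The second lemma builds a regression problem with prescribed statistics.

**Lemma 9.** *Let $W$ be positive definite on $\mathbb R^m$, and let $v_1,\dots,v_N$ and $f_1,\dots,f_s$ satisfy*

$$\sum_kv_kv_k'\preceq\eta^2W,\qquad aW^{-1}\preceq\sum_if_if_i'\preceq W^{-1}.$$

*Suppose each $f_i$ occurs at least $1/\eta$ times in its list. Then there are Gaussian variables $x_1,\dots,x_s$ and $N$ decoys, whose covariance satisfies A2, and a non-zero response $\mathsf y\in\mathbb R^m$ that is linear in $x_1,\dots,x_s$, with the following property.*

*Given any set $M$ of decoys, an unselected decoy $k$ has statistic $v_k$. The variable $x_i$ has statistic*

$$\theta\,\Big(W-\sum_{k\in M}v_kv_k'\Big)f_i\qquad\text{for some }\theta=\theta(i,M)\in[1,\sqrt2].$$

*Proof.* Let $\xi\in\mathbb R^m$ and the decoy vector $x_D\in\mathbb R^N$ be jointly Gaussian, each with identity covariance, and with $\operatorname{Cov}(\xi,x_{D,k})=W^{-1/2}v_k$. The cross-covariance has operator norm at most $\eta$. So the joint covariance has eigenvalues in $[1-\eta,1+\eta]$.

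Let $\Gamma$ have rows $f_i'W^{1/2}$, and let $P$ project onto its range. Then $aI\preceq\Gamma'\Gamma\preceq I$, and so $aP\preceq\Gamma\Gamma'\preceq P$. With an independent standard Gaussian vector $w$, define

$$x_S=\Gamma\xi+(I-P)w,\qquad \mathsf y=W^{1/2}\xi=W^{1/2}(\Gamma'\Gamma)^{-1}\Gamma'x_S.$$

For vectors $\alpha$ and $\gamma$ we have

$$\operatorname{Var}(\alpha'x_S+\gamma'x_D)=\operatorname{Var}\big((\Gamma'\alpha)'\xi+\gamma'x_D\big)+|(I-P)\alpha|^2.$$

Hence the covariance of $(x_S,x_D)$ has eigenvalues in $[(1-\eta)a,\,1+\eta]=[\phi,\,1+\eta]$.

If $G$ indexes the rows of $\Gamma$ equal to row $i$, then $Pe_i=P\mathbf 1_G/|G|$. Therefore $P_{ii}=|Pe_i|^2\le1/|G|\le\eta$, and

$$1-\eta\le\operatorname{Var}(x_i\mid x_{D,M})\le\operatorname{Var}(x_i)\le1.$$

Rescaling the $x_i$ to unit variance thus leaves all eigenvalues in $[\phi,(1+\eta)/(1-\eta)]$, so A2 holds.

The decoys are mutually independent, so conditioning on some of them does not change the statistic $v_k$ of another. Before rescaling, $x_i$ equals $f_i'\mathsf y$ plus a term independent of $(\mathsf y,x_D)$. Since $\operatorname{Cov}(\mathsf y\mid x_{D,M})=W-\sum_{k\in M}v_kv_k'$, the formula for $x_i$ follows. ∎

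### 6.2 Proof of Theorem 1

For the upper bound, apply Lemma 8 with $\gamma=1$ and $N$ equal to the screening time. The matrix inequality puts every $v_k$ in $F=\operatorname{span}\{b_j\}$, which has dimension at most $s$. Taking traces in the Euclidean structure (2) gives

$$N/d_s^2\le\sum_k|v_k|_F^2\le\frac4\phi\sum_j|b_j|_F^2\le\frac{4s}\phi .$$

The lower bound has four steps: i) extract two short families of extremal vectors; ii) use them to define decoys and relevant variables; iii) order the decoys so that the relevant variables keep low scores; and iv) compare dimensions.

**i) Extremal vectors.** Fix an integer $h$ with $(\sqrt h+1)^2/(\sqrt h-1)^2\le1+\eta$. Given $m\ge1$, choose $F$ of dimension at most $m$ with $d(F)=d_m=:d$. We use orthonormal coordinates for the norm in (2), and in steps i)–iii) we write $|\cdot|$ for $|\cdot|_F$.

We claim that there are at most $hm$ vectors $b_i$ and at most $hm$ non-zero vectors $u_j$ such that, with $U=\sum_ju_ju_j'$,

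$$\|b_i\|=|b_i|,\quad\|u_j\|=d\,|u_j|,\quad\operatorname{tr}U=1,\quad U\preceq\sum_ib_ib_i'\preceq(1+\eta)^2U.\tag{6}$$

Indeed, K1 writes one non-zero matrix $G$ as a sum of rank-one terms of either kind. Apply K2 to each sum on the range of $G$, and absorb the weights into the vectors. After scaling the second sum, we have

$$G\preceq\sum_ib_ib_i'\preceq(1+\eta)G,\qquad G/(1+\eta)\preceq U\preceq G.$$

A common rescaling gives (6). From now on we work on the range of $U$, where $U$ is invertible.

**ii) The variables.** Let $J=(h+1)m/(\eta^2\phi)$ and $W=JU$. For each $j$, take $\lfloor\eta^2J\|u_j\|^2\rfloor$ copies of $u_j/\|u_j\|$. Call the resulting vectors $v_1,\dots,v_N$. They satisfy $\|v_k\|=1$ and $|v_k|=1/d$. Since $\sum_j\|u_j\|^2=d^2$,

$$N\ge\eta^2Jd^2-hm\ge md^2/\phi .\tag{7}$$

Let $D=\sum_kv_kv_k'$. The rounding error $Q=\eta^2W-D$ satisfies $0\preceq Q\preceq W$ and $\operatorname{tr}Q\le hm/d^2$.

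Put $f_i=\sqrt{aJ}\,W^{-1}b_i$. By (6), $aW^{-1}\preceq\sum_if_if_i'\preceq W^{-1}$. Moreover,

$$\sum_i\|Wf_i\|^2\le aJ(1+\eta)^2\le C_\delta m,\qquad\sum_i\|Qf_i\|^2\le d^2\operatorname{tr}(QW^{-1}Q)\le d^2\operatorname{tr}Q\le hm.\tag{8}$$

**iii) The order of the decoys.** An unbalanced set of selected decoys could give a relevant variable a large score. We avoid this by ordering the decoys at random. Let $\tau_1,\dots,\tau_N$ be independent and uniform on $[0,1]$, and set

$$\Delta(\tau)=\sum_k\big(\mathbf 1\{\tau_k\le\tau\}-\tau\big)\,v_kv_k'.$$

For a fixed vector $f$, the process $\Delta(\tau)f/(1-\tau)$ is a martingale. Doob's $L^2$ inequality gives

$$\mathbb E\sup_{\tau\le1/2}|\Delta(\tau)f|^2\le16\,\mathbb E|\Delta(1/2)f|^2=4\sum_k|v_k|^2(v_k'f)^2=4d^{-2}f'Df .$$

Reversing time gives the same bound on $[1/2,1]$. Since $\|\cdot\|\le d\,|\cdot|$,

$$\mathbb E\sum_i\sup_\tau\|\Delta(\tau)f_i\|^2\le8\operatorname{tr}(DW^{-1})\le8m.\tag{9}$$

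Fix distinct times in $(0,1)$ for which the sum in (9) is at most $8m$, and renumber the $v_k$ in the order of their times. For every $0\le k\le N$ there is a $\tau$ with

$$W-\sum_{l\le k}v_lv_l'=(1-\tau\eta^2)W+\tau Q-\Delta(\tau).$$

Let $\rho_i=\max_k\|(W-\sum_{l\le k}v_lv_l')f_i\|$. By (8) and (9), $\sum_i\rho_i^2\le C_\delta m$.

Replace each $f_i$ by $r_i=\lceil8\rho_i^2+1/\eta\rceil$ copies of $f_i/\sqrt{r_i}$. This preserves $\sum_if_if_i'$ and produces at most $C_1m$ vectors, where $C_1\ge1$ depends only on $\delta$.

Now apply Lemma 9. Its response takes values in $F\subseteq\mathbb R^T$, and we use its $T$ coordinates as the signals of the $T$ outputs. After any initial segment of the decoys has been selected, every remaining decoy has score $1$. Every relevant variable has score at most $\sqrt2\rho_i/\sqrt{r_i}\le1/2$.

To remove ties, replace $v_k$ by $(1-k\varepsilon)v_k$ for a small $\varepsilon>0$. The hypotheses of Lemma 9 still hold. By continuity, the algorithm now selects decoys $1,\dots,N$ in this order, each by a strict margin. By (7), we have an instance with at most $C_1m$ relevant variables and screening time above $md_m^2/\phi$.

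**iv) Comparison of dimensions.** Take $m=\lfloor s/C_1\rfloor\ge1$. It remains to show that $md_m^2\ge sd_s^2/(4h)$. Inequalities of this kind are known in Banach space theory (see Tomczak-Jaegermann, 1989), and (6) gives a short proof.

Apply (6) with $s$ in place of $m$. Since $U\preceq\sum_ib_ib_i'$, we can write $u_j=\sum_iA_{ji}b_i$ for a matrix $A$ of operator norm at most one. Split the indices $i$ into at most $\lceil hs/m\rceil$ groups $I$, each of size at most $m$. Using (2) on the span of one group gives

$$\sum_j\Big\|\sum_{i\in I}A_{ji}b_i\Big\|^2\le d_m^2\sum_{i\in I}\|b_i\|^2 .$$

By the triangle and Cauchy–Schwarz inequalities,

$$d_s^2=\sum_j\|u_j\|^2\le\lceil hs/m\rceil\,d_m^2\sum_i\|b_i\|^2\le\frac{4hs}{m}\,d_m^2 .\qquad∎$$

### 6.3 Proofs of Theorem 2 and Corollary 3

The upper bound in Theorem 2 is Lemma 8 with $\gamma=1$.

For the lower bound, let $r=\lceil64/\eta^2\rceil$ and $K=4/\phi$. Take a solution of (4) with $\lfloor s/r\rfloor$ vectors $b_j$, and put $V_t=\sum_jb_{j,t}^2$. We construct each task separately.

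If $V_t=0$, then all $v_{k,t}$ vanish, and we take $\Sigma_t=I$ and $\beta_t=0$. Otherwise, apply Lemma 9 in dimension one with $W=KV_t/\eta^2$, the numbers $v_{k,t}$, and $r$ copies of each

$$f_j=b_{j,t}\sqrt{a/(rV_tW)}.$$

Given any set of decoys, the statistic of a copy of $j$ in task $t$ has absolute value at most

$$\sqrt2\,W|f_j|=\eta^{-1}\sqrt{2aK/r}\,|b_{j,t}|\le|b_{j,t}|/2.$$

So relevant variables have score at most $1/2$, while unselected decoys have score at least $1$. All $N$ decoys are selected first. ∎

For Corollary 3, the values of $N_{\rm com}$ follow from Theorem 1 and K3. It remains to estimate $\Psi$. Summing (4) over $t$ and comparing the $\ell_q$ and $\ell_2$ norms gives $N\le KsT^{|1-2/q|}$. Below, squares of vectors are taken coordinatewise.

For $q\le2$, the reverse Minkowski inequality and the subadditivity of $x^{q/2}$ give

$$N\le\sum_k\|v_k^2\|_{q/2}\le\Big\|\sum_kv_k^2\Big\|_{q/2}\le K\Big\|\sum_jb_j^2\Big\|_{q/2}\le Ks^{2/q}.$$

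The matching lower bound follows from $N_{\rm gen}\ge N_{\rm com}$.

For $2<q<\infty$, the superadditivity of $x^{q/2}$ and Minkowski's inequality give

$$N\le\sum_t\Big(\sum_kv_{k,t}^2\Big)^{q/2}\le K^{q/2}\Big\|\sum_jb_j^2\Big\|_{q/2}^{q/2}\le(Ks)^{q/2}.$$

Conversely, let $T'=\min\{T,\lfloor(Ks)^{q/2}\rfloor\}$, with $T'=T$ when $q=\infty$. Let every $b_j$ equal $T'^{-1/q}$ on the first $T'$ coordinates and zero elsewhere. For the $v_k$, take $\lfloor KsT'^{-2/q}\rfloor\ge1$ copies of each of $e_1,\dots,e_{T'}$. This solves (4) with $N\ge KsT'^{1-2/q}/2$. ∎

### 6.4 Proof of Theorem 4

Note that $m\ge s$. Let $\hat\Sigma_t=X_t'X_t/n$. By K4 and a union bound, with probability at least $1-1/p$,

$$\tfrac12\,u'\Sigma_tu\le u'\hat\Sigma_tu\le2\,u'\Sigma_tu\tag{10}$$

for all $t$ and all $u$ with at most $3m$ non-zero entries. On this event, the sample correlation matrices have smallest eigenvalue at least $\phi/4$ on every set of at most $3m$ variables.

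Write $\hat z_j(M)=z_j^0(M)+\xi_j(M)$, where $z^0$ is computed with $X_t\beta_t$ in place of $y_t$. The vectors $z^0$ are the population statistics of a problem whose covariances are the sample correlation matrices.

Given the designs, $\xi_j(M)$ has independent centered Gaussian coordinates with variances at most $\sigma^2/n$. By K4, with probability at least $1-1/p$,

$$|\xi_j(M)|^2\le C\sigma^2(T+m\log p)/n\qquad\text{for all }|M|\le m,\ j\notin M.\tag{11}$$

Let $|M|\le m$ and $S\not\subseteq M$. By (10),

$$\frac\phi2\sum_{j\in S\setminus M}\beta_{t,j}^2\le\frac1n|H^\perp_{t,M}X_t\beta_t|^2\le\sqrt2\sum_{j\in S\setminus M}|\beta_{t,j}|\,|z^0_{j,t}(M)|.$$

Apply the Cauchy–Schwarz inequality, square, and sum over $t$. This gives

$$\max_{j\in S\setminus M}|z_j^0(M)|^2\ge\frac{\phi^2}8\min_{j\in S}|B_j|^2 .$$

By (11) and the signal condition, every $\|\xi_i(M)\|$ is at most one quarter of $\max_{j\in S\setminus M}\|z_j^0(M)\|$. The selected variable therefore has a noiseless score of at least half of this maximum.

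Suppose $S\not\subseteq M^{(m)}$. Then Lemma 8 applies with $N=m+1$, $\gamma=1/2$ and eigenvalue bound $\phi/4$. It gives $m+1\le\Psi(s,64/\phi)$. For a shared design, the trace argument of Section 6.2 gives $m+1\le64sd_s^2/\phi$. Either conclusion contradicts the corresponding choice of $m$. ∎

### 6.5 Proof of Theorem 5

We compute the expected scores, design a sequence of groups that uses up the available steps, and then apply concentration across tasks.

**Expected scores.** Fix a non-random set $M$ with $\nu=n-|M|\ge2$, and fix $j\notin M$. In task $t$, let $\tau_t$ be the conditional standard deviation of the response given the variables in $M$. Let $\rho=\rho_{j,t}$ be the partial correlation of the response with variable $j$.

After projection by $H^\perp_{t,M}$, the two columns are distributed as $\nu$ independent draws from their conditional law. Hence

$$\sqrt n\,\hat z_{j,t}(M)\ \overset d=\ \tau_t\big(\rho\chi_\nu+\sqrt{1-\rho^2}\,\zeta\big),\tag{12}$$

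where $\zeta$ is standard normal and independent of the chi variable $\chi_\nu$. Define

$$\psi_\nu(\rho)=\mathbb E\big|\rho\chi_\nu+\sqrt{1-\rho^2}\,\zeta\big|-\mathbb E|\zeta|.$$

We claim that, for an absolute constant $c_0\in(0,1]$,

$$c_0\min(\rho\sqrt\nu,\rho^2\nu)\le\psi_\nu(\rho)\le\rho\sqrt\nu\qquad(0\le\rho\le1).\tag{13}$$

To see this, let $F(x)=\mathbb E|x+\sqrt{1-\rho^2}\,\zeta|$. This function is even, convex and 1-Lipschitz. For $x>0$ we have $F'(x)\ge\mathbb P[|\zeta|\le x]$, so $F(x)-F(0)\ge c\min(x,x^2)$.

Couple the chi variables so that $\chi_\nu^2=\chi_1^2+\chi_{\nu-1}^2$. Since $\mathbb EF(\rho\chi_1)=\mathbb E|\zeta|$,

$$\psi_\nu(\rho)=\mathbb E\,[F(\rho\chi_\nu)-F(\rho\chi_1)].$$

The integrand lies in $[0,\rho\chi_\nu]$, which gives the upper bound. The event $\{\chi_1\le1/4,\ \chi_\nu\ge\sqrt\nu/2\}$ has probability bounded below for $\nu\ge2$. On this event $\chi_1\le\chi_\nu/2$, so by convexity the integrand is at least $(F(\rho\chi_\nu)-F(0))/2$. This gives the lower bound.

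**The instance.** Let $K=4/(c_0\delta^2)$ and $\nu_1=n$. As long as $\nu_l\ge100K^2$, create a group $l$ with $N_l$ decoys and $s_l$ relevant variables, where

$$N_l=\lfloor\nu_l/4\rfloor,\qquad s_l=\lceil K\sqrt{N_l}\,\rceil,\qquad\nu_{l+1}=\nu_l-N_l-s_l.$$

Then $s_l\le K\sqrt{\nu_l}\le\nu_l/10$, and so $\nu_l/2\le\nu_{l+1}\le3\nu_l/4$. At the first index $L$ with $\nu_L<100K^2$, create a last group with $\nu_L$ relevant variables and no decoys.

The groups contain exactly $n$ variables. We have $s\le18K\sqrt n$ and $L\le1+\log_{4/3}n$. The other $p-n$ variables are independent of everything else.

Give each relevant variable $i$ its own $T_0$ tasks. If $i$ is in group $l$, the response in these tasks is $\theta_lx_i$, where $\theta_l=(c_0/(4K))^l$. In these tasks, $x_i$ has correlation $\rho_l=\delta/\sqrt{N_l}$ with each decoy of group $l$, and all other correlations vanish. The eigenvalues lie in $[1-\delta,1+\delta]$. For $l<L$ we have $K\delta\le s_l\rho_l\le K$.

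**The path.** By (12), the mean of $\sqrt n\,\|\hat z_j(M)\|_1/T_0$ is a term that does not depend on $j$, plus

$$A_j=T_0^{-1}\sum_t\tau_t\,\psi_\nu(\rho_{j,t}).$$

Suppose $M$ consists of the groups before some $l<L$, together with a proper part of group $l$. Suppose this part contains a relevant variable only if it contains all decoys of the group. Then $\nu\ge\nu_l/2\ge N_l$.

Tasks whose relevant variable has been selected contribute nothing. In the remaining tasks of group $l$, we have $\theta_l/2\le\tau_t\le\theta_l$, and each unselected decoy of the group has partial correlation at least $\rho_l$. Since $\rho_l\sqrt\nu\ge\delta$, (13) gives the following bounds for unselected variables.

- A decoy of group $l$ has $A_j\ge\frac12c_0\delta\,s_l\rho_l\,\theta_l\sqrt\nu\ge2\theta_l\sqrt\nu$.
- A relevant variable of group $l$ has $\frac12c_0\theta_l\sqrt\nu\le A_j\le\theta_l\sqrt\nu$.
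- Every other variable has $A_j\le K\theta_{l+1}\sqrt\nu=\frac14c_0\theta_l\sqrt\nu$.

The gaps between these three classes are at least $c_0\theta_L/4\ge n^{-C_\delta}$.

The tasks are independent, and the right side of (12) is a 1-Lipschitz function of a standard Gaussian vector. By K4, the normalized score deviates from its mean by more than $u$ with probability at most $2\exp(-T_0u^2/(2s))$.

Take $u$ to be a third of the gap and $T_0=\lceil n^{C'_\delta}\log p\rceil$, with $C'_\delta$ large enough. There are at most $p^n$ pairs $(M,j)$ with $|M|\le n-2$. So, with probability at least $1-1/p$, all deviations are at most $u$.

On that event, induction shows that the algorithm exhausts groups $1,\dots,L-1$ in order, taking the decoys of each group first. This uses $n-\nu_L$ steps. The remaining $\nu_L-1$ steps cannot select the $\nu_L$ relevant variables of the last group. ∎

### 6.6 Proofs of Propositions 6 and 7

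*Proposition 6.* Let $A$ be the matrix of correlations between decoys and relevant variables. Then $A'A=s^{-1}\sum_l\alpha_l^2\,I\preceq\delta^2I$, which gives the eigenvalue bound.

While $M\subset S$, an unselected relevant variable has $\ell_2$ score $1$. A decoy has $\ell_2$ score at most $3/\sqrt{s-9}<1$. This proves the claim for the RSS rule.

While $M$ contains only decoys, decoy $(l,i)$ has $\ell_1$ score $\alpha_l\ge2$. So decoys are taken in increasing order of $l$. During round $l$,

$$A_M'A_M=\theta I+(\alpha_l^2/s)\,\Pi,$$

where $0\le\theta\le\delta^2$ and $\Pi$ is an orthogonal projection. Relevant variable $j$ has $g_j=(I-A_M'A_M)e_j$ and conditional variance at least $3/4$. Since $\|\Pi e_j\|_1\le\sqrt s$, its score is at most $(1+9/\sqrt s)/\sqrt{3/4}<2$. ∎

*Proposition 7.* Let $e_t=\beta_t-\hat\beta_t$, and let $G$ be the matrix with columns $\Sigma_te_t$. The optimality conditions are

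$$\|G_j\|\le\lambda,\qquad\langle G_j,\hat B_j\rangle=\lambda\|\hat B_j\|_*.$$

Hence $\|G_j\|=\lambda$ whenever $\hat B_j\ne0$. Also $G_{j,t}\hat\beta_{t,j}\ge0$, since otherwise changing the sign of $G_{j,t}$ would violate the duality inequality. It follows that $G_{j,t}e_{t,j}\le0$ for $j\notin S$, and so

$$e_t'\Sigma_te_t\le\sum_{j\in S}G_{j,t}e_{t,j}\le\Big(\sum_{j\in S}G_{j,t}^2\Big)^{1/2}\Big(\frac{e_t'\Sigma_te_t}\phi\Big)^{1/2}.$$

Therefore $\sum_jG_{j,t}^2\le\bar\phi\,e_t'\Sigma_te_t\le\kappa\sum_{j\in S}G_{j,t}^2$. The rows of $G/\lambda$ thus solve (4), with the relevant rows as the $b_j$ and the selected rows as the $v_k$. The explicit bounds on $\Psi$ are in Section 6.3.

In the example, the objective is invariant under permutations of $l$. For any $i_0$, it is also invariant under the map that sends decoy $(l,i)$ to $(l,i+i_0)$ and multiplies both relevant variable $j$ and output $j$ by $\mathsf H_{i_0j}$. These maps act transitively on the decoys, and the minimizer is unique. So either all decoys are selected or none is.

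If none is selected, then $\hat B_S=(1-\lambda)_+I$, and each decoy has $\|G_j\|_1=2\min(\lambda,1)$. Optimality then forces $\lambda\ge2$, so $\hat B=0$. ∎

### 6.7 Collection of known results

**K1** (Ader, 1938; Grundbacher and Kobos, 2024, Theorem 1.2). If (2) holds with $d=d(F)$, there are non-empty finite families of non-zero vectors $b_i,u_j\in F$ with $\|b_i\|=|b_i|_F$, $\|u_j\|=d\,|u_j|_F$ and $\sum_ib_ib_i'=\sum_ju_ju_j'$.

**K2** (Batson et al., 2012, Theorem 3.1). Let $\sum_ix_ix_i'=I_m$ and let $h>1$ be an integer. There are weights $w_i\ge0$, at most $hm$ of them non-zero, with

$$I\preceq\sum_iw_ix_ix_i'\preceq\Big(\frac{\sqrt h+1}{\sqrt h-1}\Big)^2I.$$

**K3** (Lewis, 1978; John's theorem for $q=\infty$). Every $m$-dimensional subspace $F$ of $\ell_q$ has $d(F)\le m^{|1/q-1/2|}$. Equality holds for coordinate subspaces (see Tomczak-Jaegermann, 1989).

**K4** (Davidson and Szarek, 2001; Laurent and Massart, 2000). Let $u>0$.

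- A 1-Lipschitz function of a standard Gaussian vector is within $u$ of its mean with probability at least $1-2e^{-u^2/2}$.
- With at least the same probability, all singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, are within $\sqrt k+u$ of $\sqrt n$.
- $\mathbb P[\chi_T^2\ge2T+3u]\le e^{-u}$.
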